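# Broken Chains and the Hybrid Tractability of Binary Quantified Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the broken-triangle and broken-angle theorem of Gao, Yin, and Zhou for binary Quantified Constraint Satisfaction Problems (QCSPs). First, we link two universal variables when a chain of broken triangles joins them. We prove that a binary QCSP reduces to a CSP with at most $n^2d^h$ variables, where $n$ is the number of variables, $d$ is the domain size, and $h$ is the height of a forest computed from the links. Second, we consider instances of height at most $h$ whose existential variables can be ordered without broken triangles and with broken angles on at most $k$ variables. For fixed $h$ and $k$, this class is tractable if $k=0$ or $h\le1$, and NP-complete otherwise. The earlier class is strictly contained in the case $h=1$, $k=0$. For $k=0$, unless FPT = W[1], a recursively enumerable family of link graphs gives a polynomial-time problem exactly when its height is bounded. Finally, an elimination rule extends our classes to cover the min-of-max extendable class, even when its domain orderings are unknown.

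## Introduction

The Constraint Satisfaction Problem (CSP) asks for values of variables that satisfy given constraints. In the Quantified CSP (QCSP), some of the values are chosen by an adversary, which makes it a model for games and for decisions under uncertainty (Gent et al. 2008). The CSP is NP-complete and the QCSP is PSPACE-complete, so it is important to know which restrictions lower their complexity.

Most known restrictions of the QCSP concern either the relations or the constraint network. On the relational side, Chen (2008) introduced collapsibility, where polymorphisms show that the adversary may be confined to a few deviations from a default value. Reductions of this kind have been developed by Carvalho et al. (2023) and Zhuk (2024). On the structural side, Gottlob, Greco, and Scarcello (2005) showed that acyclicity alone is not enough. Recent work on quantified Boolean formulas uses prefix-sensitive treewidth (Ganian and Gründel 2026) and backdoors (Eriksson et al. 2026). Hybrid restrictions, which concern relations and network together, have been studied mainly for CSPs, notably through the Broken-Triangle Property (BTP) of Cooper, Jeavons, and Salamon (2010); see the survey of Cooper and Živný (2017). The work closest to ours is that of Gao, Yin, and Zhou (2011). They proved that a quantified arc consistent instance is satisfiable if a suitable ordering of all its variables avoids both broken triangles and broken angles. They also gave a min-of-max variant. We know of no later enlargement of these quantified classes.

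Their theorem leaves two questions. What happens if broken angles are allowed? And how far can the conditions on universal variables be relaxed? We answer both with two parameters. The *height* $h$ measures the interaction between universal variables. The *defect* $k$ counts the variables with broken angles in an ordering of the existential variables that has the BTP. We first reduce every binary QCSP of bounded height to a CSP of polynomial size (Theorem 1). We then determine the complexity for each fixed pair $(h,k)$ (Theorems 2 and 4), and show that the earlier class lies strictly inside the case $(1,0)$ (Theorem 3). Next we prove that, for defect zero and under FPT $\ne$ W[1], no recursively enumerable family of link graphs of unbounded height is tractable (Theorem 5). Last, we incorporate the min-of-max extendable class (Theorem 6).

The use of default values follows Chen (2008), but we assume no polymorphism, and the reduction rests on an exchange argument between solutions. Our chains are related to the implication paths of Aspvall, Plass, and Tarjan (1979) and to resolution paths (Slivovsky and Szeider 2012).

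## Preliminaries

### Problem Definitions

A binary QCSP $P$ has variables $x_1,\dots,x_n$, listed in prefix order and divided into a set $U$ of universal variables and a set $E$ of existential variables. Each variable $x$ has a nonempty domain $D(x)$ of at most $d$ values. Each pair of distinct variables has one relation, which allows all pairs of values if no constraint is given. Every value is regarded as tagged with its variable.

We write $\alpha\sim\beta$ when values $\alpha,\beta$ of distinct variables are compatible. The *support set* $R_x(\alpha)$ consists of the values of $x$ compatible with $\alpha$. For $x\in E$, let $suc(x)$ be the set of $y\in E$ such that some universal variable lies after $x$ and before $y$. The words *before* and *after* refer to the prefix unless another ordering is named.

The variables are assigned in prefix order, those in $E$ by the *player* and those in $U$ by the *adversary*. The player wins if all the chosen values are pairwise compatible, and $P$ is *satisfiable* if the player has a winning strategy. A strategy gives each $x\in E$ as a function of the universal variables before $x$. A class is *tractable* if both membership in it and satisfiability of its members can be decided in polynomial time.

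### Consistency and Broken Triangles

**Definition 1.** *$P$ is normal if every value of a universal variable is compatible with every value of every variable before it. It is quantified arc consistent if, in addition, every value has a support at every other variable.*

If two universal variables have incompatible values, then $P$ is unsatisfiable. An existential value that is incompatible with a value of a later universal variable can be deleted. Thus in $O(n^2d^2)$ time we either refute $P$ or obtain an equivalent normal instance. **From now on, all instances are normal.**

Two sets are *nested* if one contains the other.

**Definition 2.** *Let $\beta\in D(y)$ and $\gamma\in D(z)$, where $y,z\ne x$, and suppose $R_x(\beta)$ and $R_x(\gamma)$ are not nested. Then $y$ and $z$ form*

1. *a broken triangle on $x$ if $y\neq z$ and $\beta\sim\gamma$;*
2. *a broken angle on $x$ if $x\in E$ and $y,z\in suc(x)$, where $y=z$ is allowed.*

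A CSP has the BTP for an ordering if no broken triangle on a variable is formed by two earlier variables. Deleting values preserves this property. Arc consistency decides a CSP with $e$ constraints that has the BTP for some ordering in $O(ed^2)$ time (Cooper, Jeavons, and Salamon 2010).

Gao, Yin, and Zhou (2011) consider the following conditions on an ordering $\Delta$ of all the variables.

- **(C1)** Every variable that comes after a universal variable $u$ in the prefix also comes after $u$ in $\Delta$.
- **(C2)** No broken triangle on a variable is formed by variables preceding it in $\Delta$.
- **(C3)** No broken angle on a variable is formed by variables preceding it in $\Delta$.

Their Theorems 3 and 4 state that a quantified arc consistent instance with such an ordering is satisfiable, and that the existence of the ordering can be tested in polynomial time.

## Basic Reduction to CSPs

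In this section, we make no assumption on the constraints beyond normality.

### Broken chains

**Definition 3.** *A broken chain is a sequence of triples $(v_j,\alpha_j,\beta_j)$, $0\le j\le\ell$, where $\ell\ge1$ and $\alpha_j,\beta_j\in D(v_j)$, such that:*

1. *if $1\le j'-j\le2$, then $v_j\ne v_{j'}$, $\alpha_j\sim\alpha_{j'}$ and $\beta_j\sim\beta_{j'}$;*
2. *$\beta_j\not\sim\alpha_{j+1}$ for $0\le j<\ell$;*
3. *$\beta_{j-1}\sim\alpha_{j+1}$ for $0<j<\ell$.*

*Two distinct universal variables are linked if they are the ends of a broken chain whose interior variables are existential. The link graph is the resulting graph on $U$, ordered by the prefix.*

Reversing a chain and swapping the $\alpha$'s with the $\beta$'s gives a chain, so linking is symmetric. At an interior position $j$, the value $\beta_{j-1}$ supports $\beta_j$ but not $\alpha_j$, and $\alpha_{j+1}$ supports $\alpha_j$ but not $\beta_j$. Hence $v_{j-1}$ and $v_{j+1}$ form a broken triangle on $v_j$.

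Each condition involves at most three consecutive triples. The links at one universal variable can therefore be found by searching a digraph whose nodes are pairs of consecutive triples. This digraph has $O(n^3d^6)$ arcs, so the link graph can be computed in $O(n^4d^6)$ time.

**Definition 4.** *For $u\in U$, let $F(u)$ be the component containing $u$ in the subgraph of the link graph induced by $u$ and the later vertices. The link forest is the rooted forest in which $F(u)$ consists of $u$ and its descendants. The height of $P$, or of its link graph, is the largest number of vertices on a root-to-leaf path.*

This is the usual elimination forest of an ordered graph (Liu 1990). It is well defined because, if $u$ is before $v$ and $F(u)$ meets $F(v)$, then $F(v)\subseteq F(u)$. Ancestors come before their descendants. Deleting links cannot increase the height, and an instance without links has height at most 1.

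Two universal variables are *comparable* if they are equal or one is an ancestor of the other. Linked variables are comparable. Sets $A,B\subseteq U$ are *separated* if no member of $A$ is comparable with a member of $B$.

Fix a default value, written $0$, for every universal variable. Let $\Sigma$ be the set of assignments to $U$ whose non-default variables are pairwise comparable. If the height is $h$, grouping these assignments by their last non-default variable gives $|\Sigma|\le nd^h$.

**Definition 5.** *The skeleton of $P$ is the following CSP. It has a variable $x^\sigma$ for each $x\in E$ and $\sigma\in\Sigma$, where $x^\sigma$ and $x^\tau$ are identified if $\sigma$ and $\tau$ agree on the universal variables before $x$. The domain of $x^\sigma$ consists of the values of $x$ compatible with $\sigma(u)$ for every universal $u$ before $x$. For distinct $x,y\in E$ and $\sigma\in\Sigma$, the relation between $x^\sigma$ and $y^\sigma$ is that between $x$ and $y$, restricted to these domains.*

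By normality, the solutions of the skeleton are exactly the strategies that win against all assignments in $\Sigma$. We shall show that the existence of such a strategy implies that $P$ is satisfiable.

### The exchange property

An *$i$-tuple* is an assignment to $x_1,\dots,x_i$. For $i$-tuples $s$ and $t$, let $[s,t]$ be the set of $i$-tuples that agree in each coordinate with $s$ or with $t$. Let $\delta(s,t)$ be the set of universal variables on which $s$ and $t$ differ, and write $s\equiv t$ if it is empty. Distance between tuples is Hamming distance.

**Definition 6.** *A set $T$ of $i$-tuples has the exchange property if, for all $s,t\in T$ and every partition of $\delta(s,t)$ into separated sets $A$ and $B$, some tuple in $T\cap[s,t]$ agrees with $t$ on $A$ and with $s$ on $B$.*

**Lemma 1.** *The set $S$ of $n$-tuples satisfying all constraints has the exchange property.*

*Proof.* Let $s,t,A,B$ be as in Definition 6. Draw an arc $v\to w$ between distinct variables whenever $t(v)\not\sim s(w)$. Since $s,t\in S$, these two tuples differ at both ends of every arc. Let $Z$ be the set of variables reachable from $A$, including $A$. Let $r$ agree with $t$ on $Z$ and with $s$ elsewhere. No arc leaves $Z$, so $r\in S$.

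It remains to show that $Z$ avoids $B$. Otherwise, take a shortest path $v_0,\dots,v_\ell$ from $A$ to $B$. Its interior variables lie outside $A\cup B=\delta(s,t)$, and $s,t$ differ on them, so they are existential. There is no arc $v_{j-1}\to v_{j+1}$. Hence the triples $(v_j,s(v_j),t(v_j))$ form a broken chain. Its ends are linked and therefore comparable, which contradicts the separation of $A$ and $B$. □

The next lemma shows that the property survives universal quantification.

**Lemma 2.** *Let $u=x_{i+1}$ be universal, and let $T$ be a set of $(i+1)$-tuples with the exchange property. Put $T^\forall=\{p:(p,c)\in T\text{ for all }c\in D(u)\}$.*

1. *Suppose that $s\in T^\forall$, that $(t,c)\in T$ for some $c$, and that $\delta(s,t)$ is separated from $\{u\}$. Then $T^\forall\cap[s,t]$ contains a tuple $r\equiv t$.*
2. *$T^\forall$ has the exchange property.*

*Proof.* (1) Call $r\in[s,t]$ a candidate if $r\equiv t$ and $(r,c)\in T$ for some $c$. The tuple $t$ is a candidate. Choose a candidate $r$ closest to $s$, with $(r,c)\in T$. For any $c'\ne c$, apply the exchange property to $(s,c')$ and $(r,c)$, with $A=\delta(s,t)$ and $B=\{u\}$. We obtain $(r',c')\in T$ with $r'\in[s,r]$ and $r'\equiv t$. Then $r'$ is a candidate, and the choice of $r$ forces $r'=r$. Thus $r\in T^\forall$.

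(2) Let $s,t\in T^\forall$, and let $A,B$ be a separated partition of $\delta(s,t)$. The variables before $u$ that are comparable with $u$ are its ancestors, and these are pairwise comparable. So at most one of $A,B$ contains an ancestor of $u$. Swapping $(s,A)$ with $(t,B)$ if necessary, we may assume that $A$ contains none. Exchange applied to $(s,0)$ and $(t,0)$ gives $(t',0)\in T$ with $t'\in[s,t]$ and $\delta(s,t')=A$. Part 1, applied to $s$ and $t'$, gives the required tuple. □

Add an artificial root $x_0$ above the link forest, with $F(x_0)=U\cup\{x_0\}$. It is not counted in the height. Let $v=x_j$ be universal or $x_0$. For $i\ge j$, let $W_i^v$ be the set of $i$-tuples from which the player wins when all remaining universal variables outside $F(v)$ must take their default values. Thus $W^v_n=S$, and for $j\le i<n$ we have $p\in W_i^v$ exactly when $(p,c)\in W^v_{i+1}$

- for some $c$, if $x_{i+1}\in E$;
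- for all $c$, if $x_{i+1}\in F(v)$;
- for $c=0$, if $x_{i+1}\in U\setminus F(v)$.

The first and third operations preserve the exchange property: extend the two tuples, exchange them, and drop the last coordinate. By Lemmas 1 and 2, every $W_i^v$ therefore has the exchange property.

We now show how to turn a position that wins against a weaker adversary into one that wins against a stronger adversary.

**Lemma 3.** *Let $u=x_j$ be a proper descendant of $v$, and let $i\ge j$. If $s\in W_i^v$, $t\in W_i^u$ and $\delta(s,t)\subseteq F(u)$, then $W_i^v\cap[s,t]$ contains a tuple $r\equiv t$.*

*Proof.* We use downward induction on $i$. For $i=n$, take $r=t$. For $i<n$, put $y=x_{i+1}$. There are four cases.

(a) $y\in E$. Extend $s$ to a tuple in $W^v_{i+1}$ and $t$ to a tuple in $W^u_{i+1}$. Apply the induction hypothesis and drop the last coordinate.

(b) $y\in U\setminus F(v)$. Do the same, extending both tuples by $0$.

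(c) $y\in F(v)\setminus F(u)$. The induction hypothesis for $(s,0)$ and $(t,0)$ gives $(t',0)\in W^v_{i+1}$ with $t'\in[s,t]$ and $t'\equiv t$. The variable $y$ comes after $u$, so it is not an ancestor of $u$. Hence $\{y\}$ is separated from $F(u)$. Apply Lemma 2(1) to $s$ and $t'$ with $T=W^v_{i+1}$.

(d) $y\in F(u)$. Call $r\in[s,t]$ a candidate if $r\equiv t$ and $(r,c)\in W^v_{i+1}$ for some $c$. The induction hypothesis for $(s,0)$ and $(t,0)$ supplies a candidate. This time choose a candidate $r$ closest to $t$, with $(r,c)\in W^v_{i+1}$. For any $c'\in D(y)$, we have $(t,c')\in W^u_{i+1}$, and $y$ is the only universal variable on which $(r,c)$ and $(t,c')$ can differ. The induction hypothesis gives $(r',c')\in W^v_{i+1}$ with $r'\in[r,t]$ and $r'\equiv t$. The choice of $r$ forces $r'=r$. As $c'$ was arbitrary, $r\in W_i^v$. □

**Theorem 1.** *A normal binary QCSP is satisfiable if and only if its skeleton has a solution. If the height is $h$, the skeleton has at most $n^2d^h$ variables and $n^3d^h$ constraints.*

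*Proof.* The bounds follow from $|\Sigma|\le nd^h$, and a winning strategy for $P$ restricts to a solution of the skeleton.

For the converse, consider the game in which the adversary may deviate from the default only at a descendant of the variable of his last deviation, initially taken to be $x_0$. His possible assignments are exactly those in $\Sigma$. Let $K_i^v$ be the set of $i$-tuples from which the player wins this game when the last deviation is taken to be $v$. We prove $K_i^v\subseteq W_i^v$, for all $v$ simultaneously, by downward induction on $i$.

Both sets equal $S$ when $i=n$. If $x_{i+1}\notin F(v)$, the two sets obey the same recurrence, and the step is immediate. So let $u=x_{i+1}\in F(v)$ and $p\in K_i^v$. By induction,
$$(p,0)\in K^v_{i+1}\subseteq W^v_{i+1},\qquad (p,c)\in K^u_{i+1}\subseteq W^u_{i+1}\quad(c\ne0).$$
Apply Lemma 3 to $s=(p,0)$ and $t=(p,c)$. The only tuple $r\in[s,t]$ with $r\equiv t$ is $t$ itself. Hence $(p,c)\in W^v_{i+1}$ for every $c$, and $p\in W_i^v$.

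If the skeleton has a solution, the empty tuple belongs to $K_0^{x_0}$. It then belongs to $W_0^{x_0}$, which means that $P$ is satisfiable. □

**Corollary 1.** *Fix $h$. Satisfiability of normal binary QCSPs of height at most $h$ is in NP. For every tractable class $\mathcal K$ of CSPs, those instances of height at most $h$ whose skeleton lies in $\mathcal K$ form a tractable class.*

## Extended Tractable Classes

We now give conditions on $P$ itself that make the skeleton easy to solve.

### Orderings of the existential variables

**Definition 7.** *An ordering $\prec$ of $E$ is admissible if no broken triangle on any $x\in E$ is formed by existential variables $y,z\prec x$. A variable $x$ is defective if a broken angle on $x$ is formed by variables $y,z\prec x$. The defect of $P$ is the least number of defective variables in an admissible ordering, or $\infty$ if there is none. We write $\mathcal H(h,k)$ for the class of normal instances of height at most $h$ and defect at most $k$.*

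The ordering need not respect the prefix. Constraints involving universal variables affect only the height. Deleting values or existential variables creates no chain, triangle or angle, so $\mathcal H(h,k)$ is closed under these operations.

**Proposition 1.** *For fixed $k$, an admissible ordering with at most $k$ defective variables can be found, or shown not to exist, in $O(n^{k+4}d^3)$ time.*

*Proof.* Try every set $K\subseteq E$ of size at most $k$, and build the ordering from its end. Choose a remaining variable on which the other remaining variables form no broken triangle and, unless it belongs to $K$, no broken angle. Place it last among the remaining variables and repeat.

If this process finishes, the ordering is as required. Conversely, suppose an admissible ordering has all its defective variables in $K$. Its last remaining variable is always an available choice, so the process cannot get stuck. For each $K$ there are $O(n^2)$ tests, each taking $O(n^2d^3)$ time. □

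**Lemma 4.** *Let $\prec$ be admissible, and order the skeleton variables according to $\prec$, breaking ties arbitrarily. Suppose two earlier skeleton variables form a broken triangle on $x^\sigma$. Then $x$ is defective, and $x^\sigma=x^\tau=x^{\tau'}$ for two distinct $\tau,\tau'\in\Sigma$.*

*Proof.* Let the triangle be given by values $\beta,\gamma$ of skeleton variables $Y\ne Z$. Their support sets are not nested, so neither is the whole domain of $x^\sigma$. Thus both $Y$ and $Z$ share a constraint with $x^\sigma$, and we can write
$$Y=y^\tau,\qquad Z=z^{\tau'},\qquad x^\tau=x^{\tau'}=x^\sigma,\qquad y,z\prec x.$$
The sets $R_x(\beta)$ and $R_x(\gamma)$ are not nested in $P$, since their restrictions to the domain of $x^\sigma$ are not.

If $\tau=\tau'$, then $y\ne z$ and $\beta\sim\gamma$ in $P$, which contradicts admissibility. If $y\notin suc(x)$, every universal variable before $y$ is before $x$. Then $y^\tau=y^{\tau'}$, and replacing $\tau$ by $\tau'$ gives the same contradiction. The same applies to $z$. Hence $\tau\ne\tau'$ and $y,z\in suc(x)$, so $y$ and $z$ form a broken angle on $x$. □

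**Theorem 2.** *For fixed $h$ and $k$, the class $\mathcal H(h,k)$ is tractable if $k=0$ or $h\le1$. Instances of defect zero and height $h$ can be decided in time*
$$O(n^4d^6+n^3d^{h+2}).$$

*Proof.* Membership is tested by computing the link forest and applying Proposition 1. By Theorem 1, it remains to solve the skeleton.

If $k=0$, the skeleton has the BTP by Lemma 4. Arc consistency decides it in $O(n^3d^{h+2})$ time.

If $h\le1$, each member of $\Sigma$ has at most one non-default value. Two distinct members can therefore agree on the universal variables before $x$ only if both are default there. By Lemma 4, broken triangles formed by earlier variables occur only on the variables $x^{\mathbf 0}$, where $x$ is defective and $\mathbf 0$ is the all-default assignment. There are at most $k$ such variables. Try all ways of reducing their domains to singletons. A singleton domain carries no broken triangle, so each of the at most $d^k$ resulting CSPs has the BTP. □

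In particular, for fixed $d$ and defect zero, the height may grow logarithmically with $n$. We next compare our classes with that of Gao, Yin, and Zhou.

**Theorem 3.** *A normal instance with an ordering $\Delta$ satisfying (C1) and (C2) has no links. If (C3) fails on at most $k$ variables, the instance belongs to $\mathcal H(1,k)$. In particular, (C1)–(C3) imply membership in $\mathcal H(1,0)$.*

*Proof.* Suppose a chain links two universal variables. Choose a position whose variable is last in $\Delta$ among the variables of the chain. If the position is interior, its two neighbours form a broken triangle that violates (C2). If it is an end, its variable $u$ is universal, and its neighbour $y$ precedes $u$ in $\Delta$. By (C1), $y$ is also before $u$ in the prefix. Condition 2 of Definition 3 then contradicts normality.

Thus the height is at most 1. The restriction of $\Delta$ to $E$ is admissible, and its defective variables are those on which (C3) fails. □

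**Example 1.** The Boolean instance $\exists x\,\forall u\,\exists y\,(y=x\wedge y=u)$ belongs to $\mathcal H(1,0)$, using the ordering $x\prec y$. It is quantified arc consistent but unsatisfiable, so no ordering satisfies (C1)–(C3). Thus the inclusion in Theorem 3 is strict, and quantified arc consistency does not decide even $\mathcal H(1,0)$.

**Example 2.** Take universal variables $u_j,v_j$ and existential variables $y_j,z_j$ for $1\le j\le m$. Use any prefix in which $u_j$ and $v_j$ are before $y_j$. Constrain $y_j$ arbitrarily with $u_j$ and with $v_j$. Give each $z_i$ a domain of integers, and impose $z_i\ge g_{i,w}(w)$, with an arbitrary function $g_{i,w}$, for every $w$ among $y_1,\dots,y_m$, $z_1,\dots,z_{i-1}$ and the universal variables before $z_i$.

The support sets that these variables $w$ induce at $z_i$ are upward closed, hence nested. So the ordering $y_1,\dots,y_m,z_1,\dots,z_m$ shows that the defect is zero. A linking chain contains no $z_i$, because the one of largest index would carry a broken triangle. The only possible links are therefore $u_jv_j$, and the instance lies in $\mathcal H(2,0)$. Its treewidth and its number of alternations are unbounded. Conditions (C1) and (C2) cannot both hold once $u_j$ and $v_j$ form a broken triangle on $y_j$.

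### Limits of the extension

The range of parameters in Theorem 2 cannot be enlarged unless P = NP.

**Theorem 4.** *Satisfiability is NP-complete for each of the following classes:*

1. *$\mathcal H(h,k)$, for any fixed $h\ge2$ and $k\ge1$;*
2. *the quantified arc consistent instances with an ordering satisfying (C1) and (C2).*

*Proof.* Membership in NP follows from Corollary 1 and Theorem 3. For hardness, let $\phi$ be a 3-CNF formula in which the variables $p_1,\dots,p_N$ all occur, with $N\ge2$. In both constructions, the $p_i$ are Boolean, $u$ ranges over the clauses, and $b$ ranges over the literals that occur. We require $b$ to belong to the clause $u$.

(1) Use the prefix
$$\exists p_1\dots p_N\ \forall u\ \exists b\ \forall v\ \exists y_1\dots y_N,$$
with $D(v)=\{1,\dots,N\}$ and $D(y_i)=\{0,1,*\}$. Require that $y_i=*$ exactly when $v\ne i$, and that $y_i\in\{p_i,*\}$. For $i\ne j$, require $y_i=*$ or $y_j=*$. For $c\in\{0,1\}$, make $y_i=c$ incompatible with the literal falsified by $p_i=c$.

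The player survives every choice of $v$ exactly when the literal $b$ is true. Hence the instance is satisfiable exactly when $\phi$ is. It is normal, and its height is at most 2 because it has two universal variables.

Order $E$ as $p_1,\dots,p_N,y_1,\dots,y_N,b$. Earlier variables impose no restriction on any $p_i$. At $y_i$, they induce only the support sets $\{*\}$, the whole domain, and sets $\{c,*\}$ coming from the single variable $p_i$. So there is no broken triangle on $y_i$, and there is no broken angle since $suc(y_i)$ is empty. At $b$, of two compatible values of distinct $y_i,y_j$, one is $*$ and supports the whole domain. Thus the ordering is admissible and only $b$ can be defective.

(2) Use the prefix $\exists p_1\dots p_N\,\forall u\,\exists b$, and make each value of $p_i$ incompatible with the literal it falsifies. This instance is quantified arc consistent, and it is satisfiable exactly when $\phi$ is. The ordering $u,b,p_1,\dots,p_N$ satisfies (C1). It satisfies (C2) because each variable is constrained with at most one predecessor. □

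Thus (C1) and (C2) alone bring the problem down from PSPACE to NP, but they do not make it polynomial unless P = NP.

One might hope to replace the height by a more generous measure of the link graph, such as its treewidth. The next theorem, whose form follows that of Grohe (2007), rules this out. We use the W[1]-completeness of finding a $q$-clique, parameterized by $q$ (Downey and Fellows 1995).

**Theorem 5.** *Assume FPT $\ne$ W[1], and let $\mathcal L$ be a recursively enumerable class of ordered graphs. There is a polynomial-time algorithm deciding all normal instances of defect zero with link graph in $\mathcal L$ if and only if $\mathcal L$ has bounded height.*

*Proof.* Bounded height suffices by Theorem 2. Suppose the height is unbounded, and let a nonempty graph $G$ and an integer $q\ge2$ be given. Enumerate $\mathcal L$ until a graph $L$ of height at least $q+1$ appears. We construct an instance of defect zero, with link graph $L$, that is satisfiable exactly when $G$ has no $q$-clique.

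*Construction.* The universal variables are the vertices of $L$, in the given order. A value of such a variable consists of a *label* in $V(G)$ and a *mode* in $\{0,1\}$. Choose distinct vertices $v_1,\dots,v_q,o$, in this order, on a root-to-leaf path of the forest of $L$.

For each $i$, choose a path $v_i=w_0,w_1,\dots,w_\ell=o$ of $L$ inside $F(v_i)$. All of $w_1,\dots,w_\ell$ come after $v_i$. For each $a\in V(G)$, create a *wire* $(i,a)$ along this path. It has Boolean existential variables $z_0,\dots,z_{2\ell}$, quantified immediately after $v_i$. It also has existential *gates* $y_1,\dots,y_{2\ell}$ with domain $\{0,1,*\}$, quantified after all universal variables. Its constraints are as follows.

- (i) $z_0=1$ requires $v_i$ to have label $a$.
- (ii) For $1\le j\le\ell$, $y_{2j-1}=*$ exactly when $w_j$ has mode 0, and $y_{2j}=*$ exactly when $w_j$ has mode 1.
- (iii) For $1\le j\le\ell$, at least one of $y_{2j-1},y_{2j}$ is $*$.
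- (iv) For $1\le j\le2\ell$, the pairs $(z_j,y_j)=(1,0)$ and $(y_j,z_{j-1})=(1,0)$ are forbidden.

Call $z_{2\ell}$ the *output* of the wire. At the end of the prefix, add an existential variable $f$. Its values are the tuples $(i,a,i',a')$ with $i<i'$ and $a,a'$ equal or nonadjacent in $G$. Such a value requires the outputs of the wires $(i,a)$ and $(i',a')$ to be 1.

Finally, for each edge $uv$ of $L$, add an existential variable $e_{uv}$ at the end of the prefix, with domain $\{0,1,*\}$. A value other than $*$ must equal the mode of $u$ and the mode of $v$. The resulting instance is normal.

*Satisfiability.* Suppose $G$ has no $q$-clique. On wire $(i,a)$, the player sets every $z_j$ to 1 if $v_i$ has label $a$, and to 0 otherwise. The gates not forced to be $*$ receive the same value. Two of the labels of $v_1,\dots,v_q$ are equal or nonadjacent, which provides a value for $f$. Setting every $e_{uv}$ to $*$ completes a winning strategy.

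Conversely, suppose the player has a winning strategy. The variables $z_j$ of a wire are assigned before $w_1,\dots,w_\ell$. The adversary can then force any chosen gate $y_j$ to differ from $*$, in which case (iv) gives $z_j\le y_j\le z_{j-1}$. So $z_{2\ell}\le\dots\le z_0$ in every play, and an output of 1 on wire $(i,a)$ implies that $v_i$ has label $a$. If $G$ had a $q$-clique, the adversary could use its vertices as labels and leave no value for $f$.

*Defect.* Put $f$ first, then each wire in the order $z_{2\ell},y_{2\ell},z_{2\ell-1},\dots,y_1,z_0$, and then the variables $e_{uv}$. Earlier existential variables induce only the support sets $\{1\}$ and $\{0,1\}$ at a variable $z_j$. At a gate they induce only $\{*\}$, $\{1,*\}$ and $\{0,1,*\}$. They do not restrict $f$ or any $e_{uv}$. These sets are nested at every variable, so the defect is zero.

*Links.* The variables $u,e_{uv},v$ form a broken chain, with mode or value 0 for the $\alpha$'s and 1 for the $\beta$'s. So every edge of $L$ is a link. Conversely, consider a chain linking two distinct universal variables. Consecutive variables in it share a nontrivial constraint. If it contains $e_{uv}$, its ends are therefore $u$ and $v$. Assume it contains no such variable.

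First, the chain contains no $z_{2j-1}$. Its neighbours would be the gates $y_{2j-1}$ and $y_{2j}$. A broken triangle would need compatible values of these gates, both different from $*$, contrary to (iii).

Second, $y_{2j-1}$ and $y_{2j}$ are not consecutive in the chain. Suppose they occupy positions $p$ and $p+1$, in either order. Since $\beta_p\not\sim\alpha_{p+1}$, neither of these values is $*$. Condition 1 of Definition 3 and (iii) then give $\alpha_p=*$ and $\beta_{p+1}=*$. The value $*$ of either gate conflicts only with values of $w_j$. So positions $p-1$ and $p+2$ both hold $w_j$. As $w_j$ is universal, these are the two ends of the chain, contradicting their distinctness.

The interior of the chain therefore lies in one of the following sets:

- $\{z_0,y_1\}$ on one wire, whose universal neighbours are $w_0$ and $w_1$;
- $\{y_{2j},z_{2j},y_{2j+1}\}$ on one wire, with $1\le j<\ell$, whose universal neighbours are $w_j$ and $w_{j+1}$;
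- the set consisting of $f$ and the outputs and last gates of all wires, whose only universal neighbour is $o$.

The third case is impossible, and in the other two the ends are adjacent in $L$. So the link graph is exactly $L$.

The graph $L$ is computed from $q$ alone, and the rest of the construction is polynomial in the sizes of $L$ and $G$. A polynomial-time algorithm for these instances would thus put the clique problem in FPT. □

If $L$ is a path on $q+1$ vertices ordered from end to end, or a star with $q$ leaves whose centre comes last, then its height is $q+1$ and the reduction is polynomial. Hence satisfiability at defect zero is coNP-hard for each of these two families of link graphs.

## The Min-of-max Extendable Class

Gao, Yin, and Zhou (2011, Theorem 5) also treat quantified arc consistent instances with totally ordered domains. Their hypotheses provide an ordering $\Delta$ satisfying (C1) and the following condition.

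- **(M)** Let $\beta,\gamma$ be values of variables preceding $x\in E$ in $\Delta$. If $\beta\sim\gamma$, or if both variables belong to $suc(x)$, then $\min(\max R_x(\beta),\max R_x(\gamma))$ is compatible with both $\beta$ and $\gamma$.

We cover these instances by an elimination rule that needs no domain ordering. It is in the spirit of the CSP rules of Cohen et al. (2015) and Cooper, El Mouelhi, and Terrioux (2019).

For $x\in E$, let $N(x)$ consist of the values of the other existential variables and of the universal variables before $x$. Two members of $N(x)$ are *companions* if they are compatible, or if both belong to variables in $suc(x)$.

**Definition 8.** *The variable $x$ is removable if $N(x)$ can be listed as $\beta_1,\beta_2,\dots$ so that each $\beta_i$ has a support $\gamma_i\in D(x)$ compatible with all companions of $\beta_i$ that come later in the list.*

**Lemma 5.** *Removability can be tested in polynomial time. Deleting a removable variable preserves both satisfiability and unsatisfiability, and leaves other removable variables removable.*

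*Proof.* A valid list remains valid when entries are deleted. This proves the last assertion. It also shows that a list can be built greedily, by repeatedly choosing a value that has a support compatible with all its remaining companions.

A winning strategy for $P$ restricts to one for the instance without $x$. Conversely, take a winning strategy for that instance. When $x$ is to be assigned, let $M$ be the set of members of $N(x)$ that occur in some continuation of the current play under this strategy. A variable outside $suc(x)$ that contributes to $N(x)$ has the same value in all continuations. Hence any two members of $M$ either occur in a common winning play or both belong to variables in $suc(x)$. In either case they are companions.

Assign $\gamma_i$ to $x$, where $\beta_i$ is the first member of $M$; if $M$ is empty, assign any value. The chosen value is compatible with all of $M$. By normality, it is also compatible with all values of later universal variables. □

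By Lemma 5, deleting removable variables for as long as possible takes polynomial time, and the result does not depend on the order of deletion. We call it the *residue* of $P$.

**Theorem 6.** *Fix $h\ge1$ and $k\ge0$, with $k=0$ or $h=1$. The normal instances whose residue belongs to $\mathcal H(h,k)$ form a tractable class. It contains $\mathcal H(h,k)$, as well as every quantified arc consistent instance that satisfies (C1) and (M) for some ordering of the variables and some orderings of the domains.*

*Proof.* Tractability follows from Lemma 5 and Theorem 2. The first inclusion holds because $\mathcal H(h,k)$ is closed under deletion of existential variables.

For the second, we delete the existential variables in reverse $\Delta$ order. Let $x$ be the last one remaining. By (C1), every variable contributing to $N(x)$ precedes $x$ in $\Delta$. By quantified arc consistency, $R_x(\beta)$ is nonempty for each $\beta\in N(x)$. List $N(x)$ in nondecreasing order of $\max R_x(\beta)$, and put $\gamma_i=\max R_x(\beta_i)$. Condition (M) shows that $\gamma_i$ is compatible with every later companion of $\beta_i$. Thus $x$ is removable.

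The residue therefore has no existential variables. Being normal, it has no links, and so it belongs to $\mathcal H(1,0)$. □

## Conclusions

We have shown that the link forest of a binary QCSP determines a set of at most $nd^h$ universal assignments that suffices to decide it. This leads to the classes $\mathcal H(h,k)$, which are tractable when $k=0$ or $h\le1$ and NP-complete for the other fixed parameters. The broken-angle class of Gao, Yin, and Zhou lies strictly inside $\mathcal H(1,0)$, and their min-of-max class is covered after variable elimination. For defect zero and under FPT $\ne$ W[1], bounded height is the exact boundary among recursively enumerable families of link graphs.

Our lower bounds concern classes defined by the link graph and the defect. They do not exclude tractable classes based on other features of an instance. Theorem 1 gives a way to look for these, since it places no restriction on the method used to solve the skeleton. It would also be interesting to find a useful notion of broken chain for constraints of higher arity.

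## References

Aspvall, B.; Plass, M. F.; and Tarjan, R. E. 1979. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters* 8(3).

Carvalho, C.; Madelaine, F.; Martin, B.; and Zhuk, D. 2023. The complexity of quantified constraints: Collapsibility, switchability and the algebraic formulation. *ACM Transactions on Computational Logic* 24(1).

Chen, H. 2008. The complexity of quantified constraint satisfaction: Collapsibility, sink algebras, and the three-element case. *SIAM Journal on Computing* 37(5).

Cohen, D. A.; Cooper, M. C.; Escamocher, G.; and Živný, S. 2015. Variable and value elimination in binary constraint satisfaction via forbidden patterns. *Journal of Computer and System Sciences* 81(7).

Cooper, M. C.; El Mouelhi, A.; and Terrioux, C. 2019. Variable elimination in binary CSPs. *Journal of Artificial Intelligence Research* 66.

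Cooper, M. C.; Jeavons, P. G.; and Salamon, A. Z. 2010. Generalizing constraint satisfaction on trees: Hybrid tractability and variable elimination. *Artificial Intelligence* 174.

Cooper, M. C., and Živný, S. 2017. Hybrid tractable classes of constraint problems. In *The Constraint Satisfaction Problem: Complexity and Approximability*, Dagstuhl Follow-Ups 7.

Downey, R. G., and Fellows, M. R. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141.

Eriksson, L.; Lagerkvist, V.; Ordyniak, S.; Osipov, G.; Panolan, F.; and Rychlicki, M. 2026. Backdoors for quantified Boolean formulas. arXiv:2604.15927.

Ganian, R., and Gründel, M. 2026. Bilateral treewidth for QBF: Where strategies and resolution meet. arXiv:2605.06262.

Gao, J.; Yin, M.; and Zhou, J. 2011. Hybrid tractable classes of binary quantified constraint satisfaction problems. arXiv:1104.4910.

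Gent, I. P.; Nightingale, P.; Rowley, A.; and Stergiou, K. 2008. Solving quantified constraint satisfaction problems. *Artificial Intelligence* 172.

Gottlob, G.; Greco, G.; and Scarcello, F. 2005. The complexity of quantified constraint satisfaction problems under structural restrictions. In *Proceedings of IJCAI 2005*.

Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM* 54(1).

Liu, J. W. H. 1990. The role of elimination trees in sparse factorization. *SIAM Journal on Matrix Analysis and Applications* 11(1).

Slivovsky, F., and Szeider, S. 2012. Computing resolution-path dependencies in linear time. arXiv:1202.3097.

Zhuk, D. 2024. $\Pi_2^P$ vs PSpace dichotomy for the quantified constraint satisfaction problem. arXiv:2404.03844.
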